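\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\XC}{\mathcal{X}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\UC}{\mathcal{U}}
\newcommand{\VC}{\mathcal{V}}
\newcommand{\AC}{\mathcal{A}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\mix}[1]{\lVert #1\rVert_{\diamond}}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{A One-Norm Proof of Guaranteed Robust Tensor PCA\\ by Scaled Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust tensor principal component analysis (RTPCA) asks for the low-rank and sparse parts of a tensor when only their sum is seen. Feng, Zhu, Liu, Ravishankar and Huang proved that scaled gradient descent with soft thresholding solves this problem under the tensor singular value decomposition (t-SVD), at a linear rate that does not depend on the condition number. Their proof aligns the factors optimally at every iteration and follows them in two norms. We give a short, self-contained proof that follows only the product of the factors, in one norm. An identity involving two reflections shows that each step contracts the error. The same estimate controls the spectral initialization, because a truncated SVD is a fixed point of the step. We obtain the original guarantee with its constants. The argument also tolerates $\sqrt{RI_3}$ times as many outliers, where $R$ is the tubal rank and $I_3$ is the number of frontal slices, and it allows every step size in $(0,2/3]$.
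\end{abstract}

\begin{IEEEkeywords}
Robust tensor PCA, t-SVD, scaled gradient descent, recovery guarantees, mixed norm.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{obust} principal component analysis (RPCA) \cite{candes} recovers a low-rank matrix after a few of its entries have been changed by arbitrary amounts. In its tensor version, RTPCA \cite{lu}, one observes
\begin{equation}\label{eq:model}
\YC=\XC_\star+\SC_\star\in\mathbb{R}^{I_1\times I_2\times I_3},
\end{equation}
where $\SC_\star$ is sparse and $\XC_\star$ has low rank in the sense of the t-SVD \cite{kilmer}.

Feng \textit{et al.} \cite{feng} proposed the algorithm RTPCA-SGD for \eqref{eq:model}. It alternates soft thresholding with scaled gradient descent (ScaledGD) \cite{tong} on two factors of the low-rank part. Their main theorem \cite[Theorem~1]{feng} gives linear convergence in the Frobenius and entrywise norms, at a rate independent of the condition number $\kappa$.

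Much of the length of their proof comes from the fact that the factors are determined only up to an invertible tensor. One must show that an optimal alignment exists, use its stationarity equation to contract a Frobenius distance, contract a row-wise distance as well, and bound the change of the alignment from one step to the next. Both distances must then be estimated at initialization by a separate argument. This takes thirteen lemmas and a perturbation bound imported from \cite{tong}.

The present paper replaces that argument by a single estimate. Its contributions are the following.
\begin{itemize}
\item We pass to block circulant matrices and study the product of the factors. No alignment appears, and the induction hypothesis is one inequality in one norm.
\item We write the error after a step as a sum of five terms, each bounded in a line. Two reflections in this formula give the rate directly.
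\item We deduce the initialization bound from the same one-step estimate by continuity.
\item As a by-product, the admissible fraction of outliers grows from $10^{-4}/(\mu R^{1.5}I_3^{1.5}\kappa)$ to $10^{-4}/(\mu RI_3\kappa)$, and the lower bound $1/4$ on the step size disappears.
\end{itemize}
Beyond the basic algebra of the t-product, we use only Weyl's inequality, Schur's test and the continuity of spectral projectors across a gap.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:methods} recalls the algorithm and rewrites it in terms of the product. Section~\ref{sec:theory} states the results and derives the main theorem, and Section~\ref{sec:conclusions} concludes. The supplementary material at the end contains all remaining proofs.

\section{Related works}\label{sec:related}
The analysis of ScaledGD through an aligned distance is due to Tong, Ma and Chi \cite{tong}. Cai, Liu and Yin \cite{cai} added soft thresholding and a row-wise contraction, and treated rank-$r$ matrix RPCA with an outlier fraction up to $10^{-4}/(\mu r^{1.5}\kappa)$. Dong \textit{et al.} \cite{dong} treated the Tucker format with geometrically decreasing thresholds. Feng \textit{et al.} \cite{feng} and Wu \cite{wu} treated the t-SVD. All these proofs rest on optimal alignment, and we know of no earlier proof of the theorem of \cite{feng}, or of its matrix case, that avoids it. For other algorithms, outlier fractions of order $1/(\mu r)$ have long been known \cite{hsu,netrapalli}.

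Several of our ingredients have precedents. That the ScaledGD product does not depend on the choice of factors is observed in \cite{tong}. Working with the product is usual for Riemannian methods. Zhang and Yang \cite{zhang} do so for RPCA in the Frobenius norm, and the fact that the normal component of the error is quadratically small is used by Wei \textit{et al.} \cite{wei}. Li and Huang \cite{li} save a rank factor in matrix sensing by contracting the error of the ScaledGD product in the spectral norm. They use step sizes at most $1/32$ and return to the aligned distance in a second phase.

The simultaneous control of a sparse matrix on $\ell_1$, $\ell_2$ and $\ell_\infty$ goes back at least to \cite{hsu,netrapalli}. Tracking row, column and entry sizes together is familiar in matrix completion; see \cite{chen} and the recent papers \cite{cailuyou,yan}. Our Lemma~\ref{lm:threshold} is the thresholding observation of \cite{cai,dong,feng}, and we include its short proof. What we have not seen elsewhere is the use of the reflection identity \eqref{eq:reflection} in a norm that reflections nearly preserve, and the deduction of the initialization from the step.

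\section{Notation and Preliminaries}\label{sec:notation}
Calligraphic letters denote tensors and italic capitals denote matrices, except for the integers $I_1,I_2,I_3,R$ and the f-diagonal tensors $\mathit{\Sigma}$. For a matrix $M$, we write $\|M\|_2$ for the spectral norm, $\|M\|_{\mathrm F}$ for the Frobenius norm, $\|M\|_\infty$ for the largest absolute entry, $\|M\|_{2,\infty}$ for the largest Euclidean norm of a row, and $M^\dagger$ for the pseudoinverse. Note that $\|MN\|_{2,\infty}\le\|M\|_{2,\infty}\|N\|_2$. A matrix is \emph{$\alpha$-sparse} if at most a fraction $\alpha$ of each row and of each column is nonzero. For a tensor, $\|\AC\|_{\mathrm F}$ and $\|\AC\|_\infty$ are taken over all entries, and $\|\AC\|_{2,\infty}=\max_i\|\AC(i,:,:)\|_{\mathrm F}$.

\begin{definition}[\textbf{Block circulant matrix}]
For $\AC\in\mathbb{R}^{I_1\times I_2\times I_3}$, the matrix $\bcirc(\AC)\in\mathbb{R}^{I_1I_3\times I_2I_3}$ has $(p,q)$ block $\AC(:,:,1+((p-q)\bmod I_3))$.
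\end{definition}

The map $\bcirc$ is linear and injective, and has the following standard properties \cite{kilmer,lu}.
\begin{itemize}
\item[(B1)] It turns the t-product $*$, the tensor transpose and the tensor inverse into the matrix product, transpose and inverse. A tensor is invertible exactly when its block circulant matrix is.
\item[(B2)] A fixed unitary change of bases, given by the discrete Fourier transform, makes $\bcirc(\AC)$ block diagonal. The blocks are the \emph{Fourier slices} of $\AC$, that is, the frontal slices of its Fourier transform along the third mode.
\item[(B3)] The rows of $\bcirc(\AC)$ are rearrangements of the slices $\AC(i,:,:)$, and its columns are rearrangements of the slices $\AC(:,j,:)$. It preserves $\|\cdot\|_\infty$ and $\|\cdot\|_{2,\infty}$, multiplies $\|\cdot\|_{\mathrm F}$ by $\sqrt{I_3}$, and commutes with entrywise maps.
\end{itemize}

\begin{definition}[\textbf{T-SVD}]
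The t-SVD $\AC=\UC*\mathit{\Sigma}*\VC^\top$ consists of an SVD of each Fourier slice. The top-$R$ t-SVD keeps the $R$ leading singular triplets of each slice. The tubal rank is the largest rank of a slice. We write $\sigma_{\max}(\AC)$ and $\sigma_{\min}(\AC)$ for the largest and smallest nonzero singular values over all slices. Their ratio is the condition number.
\end{definition}

\section{Methods}\label{sec:methods}
\subsection{Algorithm}
We recall RTPCA-SGD from \cite{feng}. Let $\operatorname{T}_\zeta$ apply $a\mapsto\operatorname{sign}(a)\max(|a|-\zeta,0)$ to each entry.

\paragraph{Spectral initialization}
Put $\SC_0=\operatorname{T}_{\zeta_0}(\YC)$. With $\UC_0*\mathit{\Sigma}_0*\VC_0^\top$ the top-$R$ t-SVD of $\YC-\SC_0$, put $\LC_0=\UC_0*\mathit{\Sigma}_0^{1/2}$ and $\RC_0=\VC_0*\mathit{\Sigma}_0^{1/2}$.

\paragraph{Scaled gradient updates}
For $k\ge0$, put $\XC_k=\LC_k*\RC_k^\top$ and
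\begin{equation}\label{eq:alg}
\begin{aligned}
\SC_{k+1}&=\operatorname{T}_{\zeta_{k+1}}(\YC-\XC_k),\qquad \GC_k=\YC-\SC_{k+1}-\XC_k,\\
\LC_{k+1}&=\LC_k+\eta\,\GC_k*\RC_k*(\RC_k^\top*\RC_k)^{-1},\\
\RC_{k+1}&=\RC_k+\eta\,\GC_k^\top*\LC_k*(\LC_k^\top*\LC_k)^{-1}.
\end{aligned}
\end{equation}

\subsection{The iteration on the product}
Set $m=I_1I_3$, $n=I_2I_3$ and $r=RI_3$. Let $Y,X_\star,S_\star,X_k,S_k\in\mathbb{R}^{m\times n}$ be the block circulant matrices of the corresponding tensors. By (B1), each $X_k$ has rank at most $r$.

\begin{definition}[\textbf{Step map}]\label{def:step}
For $Z,W\in\mathbb{R}^{m\times n}$, let $P=ZZ^\dagger$ and $Q=Z^\dagger Z$ be the orthogonal projectors onto the column and row spaces of $Z$, and let $G=W-Z$. Define
\[
\Phi(Z,W)=Z+\eta(PG+GQ)+\eta^2GZ^\dagger G .
\]
\end{definition}

Suppose that $\rank X_k=r$. Then $A=\bcirc(\LC_k)$ and $B=\bcirc(\RC_k)$ have full column rank, so the inverses in \eqref{eq:alg} exist. For $Z=X_k=AB^\top$ we have
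\[
P=A(A^\top A)^{-1}A^\top,\qquad Q=B(B^\top B)^{-1}B^\top,\qquad Z^\dagger=B(B^\top B)^{-1}(A^\top A)^{-1}A^\top .
\]
Multiplying the two updated factors, with $G=\bcirc(\GC_k)$, gives
\begin{equation}\label{eq:product}
X_{k+1}=\bigl(A+\eta GB(B^\top B)^{-1}\bigr)\bigl(B^\top+\eta(A^\top A)^{-1}A^\top G\bigr)=\Phi(X_k,\,Y-S_{k+1}).
\end{equation}
The factors play no further role.

\section{Theoretical Results}\label{sec:theory}
Write $\sigma=\sigma_{\min}(\XC_\star)$, and let $\kappa$ be the condition number of $\XC_\star$.

\begin{assumption}[\textbf{$\mu$-incoherence}]\label{as:incoherence}
$\XC_\star$ has tubal rank $R$ and skinny t-SVD $\UC_\star*\mathit{\Sigma}_\star*\VC_\star^\top$, with $\mathit{\Sigma}_\star\in\mathbb{R}^{R\times R\times I_3}$ invertible and
\[
\|\UC_\star\|_{2,\infty}\le\sqrt{\mu R/I_1},\qquad \|\VC_\star\|_{2,\infty}\le\sqrt{\mu R/I_2}.
\]
\end{assumption}

\begin{assumption}[\textbf{$\alpha$-sparsity}]\label{as:sparsity}
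At most a fraction $\alpha$ of each slice $\SC_\star(i,:,:)$ and of each slice $\SC_\star(:,j,:)$ is nonzero.
\end{assumption}

\begin{theorem}[\textbf{Guaranteed recovery}]\label{thm:main}
Let Assumptions~\ref{as:incoherence} and \ref{as:sparsity} hold with
\[
\alpha\le\frac{\delta}{\mu RI_3\kappa}\qquad\text{for some }0<\delta\le10^{-4}.
\]
Let $\eta\in(0,\frac23]$ and $\tau=1-0.6\eta$. Choose $\|\XC_\star\|_\infty\le\zeta_0\le2\|\XC_\star\|_\infty$ and $\zeta_{k+1}=3\mu R\tau^k\sigma/\sqrt{I_1I_2}$ for $k\ge0$. Then RTPCA-SGD is well defined, and for all $k\ge0$,
\begin{equation}\label{eq:main}
\begin{aligned}
\|\XC_k-\XC_\star\|_{\mathrm F}&\le150\,\delta\sqrt R\,\tau^k\sigma, &
\|\XC_k-\XC_\star\|_\infty&\le\frac{3\mu R}{\sqrt{I_1I_2}}\tau^k\sigma,\\
\|\SC_{k+1}-\SC_\star\|_\infty&\le\frac{6\mu R}{\sqrt{I_1I_2}}\tau^{k}\sigma, &
\supp(\SC_k)&\subseteq\supp(\SC_\star).
\end{aligned}
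\end{equation}
In particular, if $\alpha\le1/(10^4\mu R^{1.5}I_3^{1.5}\kappa)$, one may take $\delta=10^{-4}/\sqrt{RI_3}$, and the Frobenius bound becomes $0.015\,\tau^k\sigma/\sqrt{I_3}$.
\end{theorem}

\begin{remark}
The last case contains \cite[Theorem~1]{feng}, which has $0.03$ in place of $0.015$, requires $\eta\ge\frac14$, and also assumes that the frontal slices of $\SC_\star$ are sparse. We have made explicit two conventions that are implicit there. The original statement needs both.
\begin{itemize}
\item \emph{$\mathit{\Sigma}_\star$ is invertible}, that is, every Fourier slice has rank $R$. The proof in \cite{feng} uses $\mathit{\Sigma}_\star^{-1/2}$ throughout. Without invertibility the algorithm is undefined already for $\SC_\star=0$, since then $\RC_0^\top*\RC_0=\mathit{\Sigma}_\star$.
\item \emph{The entrywise bound on the sparse part starts at $\SC_1$}, which is the range covered by the proof in \cite{feng}. It can fail for $\SC_0$. Take $I_3=1$, $I_1=I_2=n$ large and even, and $X_\star=\kappa uu^\top+vv^\top$ with orthonormal $u,v\in\{\pm n^{-1/2}\}^n$. Take $S_\star=e_1e_1^\top$ and $\zeta_0=2\|X_\star\|_\infty$. Then $\|S_0-S_\star\|_\infty=(\kappa+1)/n$, which exceeds the would-be bound $12/(\tau n)$ when $\kappa\ge20$.
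\end{itemize}
\end{remark}

We first restate the assumptions for matrices, using (B1)--(B3). The matrix $S_\star$ is $\alpha$-sparse. The matrix $X_\star$ has rank $r$, and its nonzero singular values lie in $[\sigma,\kappa\sigma]$. The projectors onto its column and row spaces are $P_\star=\bcirc(\UC_\star*\UC_\star^\top)$ and $Q_\star=\bcirc(\VC_\star*\VC_\star^\top)$. Since $\bcirc(\UC_\star)$ and $\bcirc(\VC_\star)$ have orthonormal columns and $X_\star=P_\star X_\star Q_\star$,
\begin{equation}\label{eq:matrix}
\|P_\star\|_{2,\infty}\le\sqrt{\frac{\mu r}{m}},\qquad
\|Q_\star\|_{2,\infty}\le\sqrt{\frac{\mu r}{n}},\qquad
\|X_\star\|_\infty\le\frac{\mu r\kappa\sigma}{\sqrt{mn}} .
\end{equation}

Next we define the norm in which the error is measured. Lemma~\ref{lm:norm} collects its properties and Lemma~\ref{lm:threshold} describes the effect of thresholding. Theorem~\ref{thm:local} is the one-step estimate, and Theorem~\ref{thm:initial} follows from it.

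\begin{definition}[\textbf{Mixed norm}]\label{def:norm}
Let $w_d=\frac1{12}\sqrt{d/(\mu r)}$. For $M\in\mathbb{R}^{m\times n}$, define
\[
\mix{M}=\max\bigl\{\|M\|_2,\ w_m\|M\|_{2,\infty},\ w_n\|M^\top\|_{2,\infty},\ w_mw_n\|M\|_\infty\bigr\}.
\]
An orthogonal projector $P$ on $\mathbb{R}^d$ is \emph{flat} if $w_d\|P\|_{2,\infty}\le0.1$.
\end{definition}

By \eqref{eq:matrix}, $P_\star$ and $Q_\star$ are flat. The small factor $\frac1{12}$ ensures that reflection in an incoherent subspace changes the norm only slightly.

\begin{lemma}\label{lm:norm}
Let $M,M',E\in\mathbb{R}^{m\times n}$ and $N\in\mathbb{R}^{n\times m}$, and let $P$ be a flat projector on $\mathbb{R}^m$.
\begin{itemize}
\item[(a)] $\mix{MNM'}\le\mix{M}\|N\|_2\mix{M'}$.
\item[(b)] $\mix{PM}\le\mix{M}$, \ $\mix{(I-P)M}\le1.1\mix{M}$, \ and \ $\mix{(I-2P)M}\le1.2\mix{M}$.
\item[(c)] If $E$ is $\alpha$-sparse, then $\|E\|_2$ and $\mix{PE}$ are at most $\alpha\sqrt{mn}\|E\|_\infty$.
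\end{itemize}
Parts (b) and (c) also hold for a flat projector on $\mathbb{R}^n$ acting on the right.
\end{lemma}

\begin{lemma}\label{lm:threshold}
If $\|X_\star-Z\|_\infty\le\zeta$, then $S=\operatorname{T}_\zeta(Y-Z)$ satisfies $\supp(S)\subseteq\supp(S_\star)$ and $\|S_\star-S\|_\infty\le\zeta+\|X_\star-Z\|_\infty$. In particular, $S_\star-S$ is $\alpha$-sparse.
\end{lemma}

\begin{theorem}[\textbf{Local linear convergence}]\label{thm:local}
Let $0<\eta\le\frac23$ and $0<b\le\sigma/100$, and let $E$ be $\alpha$-sparse with $\alpha\sqrt{mn}\|E\|_\infty\le0.06\,b$. If $\rank Z\le r$ and $\mix{X_\star-Z}\le b$, then $\rank Z=r$ and
\[
\mix{X_\star-\Phi(Z,X_\star+E)}\le(1-0.6\eta)\,b .
\]
\end{theorem}

\begin{theorem}[\textbf{Guaranteed initialization}]\label{thm:initial}
Let $b$ and $E$ be as in Theorem~\ref{thm:local}. Then the rank-$r$ truncated SVD $Z$ of $X_\star+E$ satisfies $\mix{X_\star-Z}\le b$.
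\end{theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Put $b_k=100\,\delta\tau^k\sigma\le\tau^k\sigma/100$ and $E_k=S_\star-S_k$, so that $Y-S_k=X_\star+E_k$. The hypotheses read $\alpha\mu r\kappa\le\delta$ and $\zeta_{k+1}=3\mu r\tau^k\sigma/\sqrt{mn}$. We show by induction that $X_k$ is defined and
\begin{equation}\label{eq:induction}
\mix{X_\star-X_k}\le b_k .
\end{equation}

\emph{Base case.} By Lemma~\ref{lm:threshold} with $Z=0$, we have $\supp(S_0)\subseteq\supp(S_\star)$ and $\|E_0\|_\infty\le3\|X_\star\|_\infty$. By \eqref{eq:matrix},
\[
\alpha\sqrt{mn}\|E_0\|_\infty\le3\alpha\mu r\kappa\sigma\le0.03\,b_0 .
\]
In particular $\|E_0\|_2<\sigma/2$ by Lemma~\ref{lm:norm}(c). By (B2) and Weyl's inequality, each Fourier slice of $\YC-\SC_0$ has exactly $R$ singular values above $\sigma/2$. The top-$R$ t-SVD therefore keeps the $r$ largest singular values of $X_\star+E_0$, so $X_0$ is the rank-$r$ truncated SVD of that matrix. Theorem~\ref{thm:initial} gives \eqref{eq:induction} for $k=0$.

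\emph{Induction step.} From \eqref{eq:induction},
\begin{equation}\label{eq:entry}
\|X_\star-X_k\|_\infty\le\frac{b_k}{w_mw_n}=\frac{144\,\mu r}{\sqrt{mn}}\,b_k\le\zeta_{k+1}.
\end{equation}
Lemma~\ref{lm:threshold} then gives
\begin{equation}\label{eq:sparse}
\supp(S_{k+1})\subseteq\supp(S_\star),\qquad\|E_{k+1}\|_\infty\le2\zeta_{k+1}.
\end{equation}
Hence $\alpha\sqrt{mn}\|E_{k+1}\|_\infty\le6\alpha\mu r\tau^k\sigma\le0.06\,b_k$, and Theorem~\ref{thm:local} applies. It shows that $\rank X_k=r$, so the next iterate is defined and satisfies \eqref{eq:product}. It also gives \eqref{eq:induction} for $k+1$.

By (B3), \eqref{eq:entry} and \eqref{eq:sparse} are the entrywise and support claims in \eqref{eq:main}. Finally, $X_\star-X_k$ has rank at most $2r$, so
\[
\|\XC_k-\XC_\star\|_{\mathrm F}\le\sqrt{2r/I_3}\,\|X_k-X_\star\|_2\le\sqrt{2R}\,b_k\le150\,\delta\sqrt R\,\tau^k\sigma .\qedhere
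\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}
The recovery guarantee of \cite{feng} follows from one contraction estimate for the product of the factors, used once for the iterations and once for the initialization. The Frobenius norm enters only in the last line of the proof, which is why the factor $\sqrt{RI_3}$ leaves the sparsity condition. For $I_3=1$ the result covers matrix RPCA with $\alpha\le10^{-4}/(\mu r\kappa)$. The factor $\kappa$ is needed only in the base case, so removing it is a question about the initialization alone.

\begin{thebibliography}{99}
\bibitem{candes} E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright, ``Robust principal component analysis?'' \emph{J. ACM}, vol.~58, no.~3, 2011.
\bibitem{lu} C.~Lu, J.~Feng, Y.~Chen, W.~Liu, Z.~Lin, and S.~Yan, ``Tensor robust principal component analysis with a new tensor nuclear norm,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, vol.~42, no.~4, 2020.
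\bibitem{kilmer} M.~E. Kilmer and C.~D. Martin, ``Factorization strategies for third-order tensors,'' \emph{Linear Algebra Appl.}, vol.~435, no.~3, 2011.
\bibitem{feng} L.~Feng, C.~Zhu, Y.~Liu, S.~Ravishankar, and L.~Huang, ``Learnable scaled gradient descent for guaranteed robust tensor PCA,'' arXiv:2501.04565, 2025.
\bibitem{tong} T.~Tong, C.~Ma, and Y.~Chi, ``Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021.
\bibitem{cai} H.~Cai, J.~Liu, and W.~Yin, ``Learned robust PCA: A scalable deep unfolding approach for high-dimensional outlier detection,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2021.
\bibitem{dong} H.~Dong, T.~Tong, C.~Ma, and Y.~Chi, ``Fast and provable tensor robust principal component analysis via scaled gradient descent,'' \emph{Inf. Inference}, vol.~12, no.~3, 2023.
\bibitem{wu} T.~Wu, ``Guaranteed nonconvex low-rank tensor estimation via scaled gradient descent,'' arXiv:2501.01696, 2025.
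\bibitem{hsu} D.~Hsu, S.~M. Kakade, and T.~Zhang, ``Robust matrix decomposition with sparse corruptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~11, 2011.
\bibitem{netrapalli} P.~Netrapalli, U.~N. Niranjan, S.~Sanghavi, A.~Anandkumar, and P.~Jain, ``Non-convex robust PCA,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2014.
\bibitem{zhang} T.~Zhang and Y.~Yang, ``Robust PCA by manifold optimization,'' \emph{J. Mach. Learn. Res.}, vol.~19, 2018.
\bibitem{wei} K.~Wei, J.-F. Cai, T.~F. Chan, and S.~Leung, ``Guarantees of Riemannian optimization for low rank matrix recovery,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~37, no.~3, 2016.
\bibitem{li} Z.~Li and M.~Huang, ``Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity,'' arXiv:2604.00060, 2026.
\bibitem{chen} Y.~Chen, ``Incoherence-optimal matrix completion,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015.
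\bibitem{cailuyou} J.-F. Cai, X.~Lu, and J.~You, ``Near-optimal nonconvex matrix completion,'' arXiv:2609.17048, 2026.
\bibitem{yan} H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou, ``Achieving order-optimal matrix completion via nuclear norm minimization,'' arXiv:2612.05894, 2026.
\end{thebibliography}

\section*{Supplementary Material}
Part A proves the two lemmas, Part B the one-step estimate, and Part C the initialization bound.

\subsection*{A. Proof of Lemmas~\ref{lm:norm} and \ref{lm:threshold}}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:norm}}]
Let $K_d\subset\mathbb{R}^d$ be the convex hull of the Euclidean unit ball and the scaled basis vectors $\pm w_de_1,\dots,\pm w_de_d$. A bilinear form attains its maximum over $K_m\times K_n$ at a pair of these generators, so
\[
\mix{M}=\max_{x\in K_m,\ y\in K_n}x^\top My .
\]

(a) Both sets contain the unit ball. Hence $\|M^\top x\|_2\le\mix{M}$ for $x\in K_m$ and $\|M'y\|_2\le\mix{M'}$ for $y\in K_n$, which gives (a).

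(b) Flatness says that $\|P(w_me_i)\|_2\le0.1$. Thus $P$ maps every generator, and hence all of $K_m$, into the unit ball, which lies in $K_m$. For $t\in\{1,2\}$, the matrix $I-tP$ maps the unit ball into itself and maps $\pm w_me_i$ into $K_m+0.1tK_m$. So $(I-tP)K_m\subseteq(1+0.1t)K_m$. These three matrices are symmetric, and (b) follows by letting them act on $x$.

(c) Put $\varepsilon=\alpha\sqrt{mn}\|E\|_\infty$. The rows of $E$ have $\ell_1$ norm at most $\alpha n\|E\|_\infty$, and its columns have $\ell_1$ norm at most $\alpha m\|E\|_\infty$. Schur's test bounds $\|E\|_2$ by the geometric mean of these two numbers, which is $\varepsilon$. Moreover,
\[
\|E(w_ne_j)\|_1\le w_n\alpha m\|E\|_\infty=\varepsilon w_m,
\]
and $K_m$ contains the $\ell_1$ ball of radius $w_m$. Therefore $EK_n\subseteq\varepsilon K_m$. As $P$ maps $K_m$ into the unit ball, $x^\top PEy=\langle Px,PEy\rangle\le\varepsilon$ for $x\in K_m$ and $y\in K_n$.

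The right-hand versions follow by transposing and exchanging $m$ and $n$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lm:threshold}}]
We have $Y-Z=S_\star+(X_\star-Z)$. Outside $\supp(S_\star)$, the entries of this matrix have size at most $\zeta$, so $\operatorname{T}_\zeta$ sets them to zero. Also, $\operatorname{T}_\zeta$ moves each entry by at most $\zeta$, so $\|S-S_\star-(X_\star-Z)\|_\infty\le\zeta$.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{thm:local} (local linear convergence)}

\begin{proof}
Put $D=X_\star-Z$. Let $P$, $Q$ and $G=D+E$ be as in Definition~\ref{def:step}, with $W=X_\star+E$. Since $\|D\|_2\le\sigma/100$, Weyl's inequality gives $\rank Z=r$ and $\|Z^\dagger\|_2\le1/(0.99\sigma)$.

\emph{1) The projectors are flat.} From $P=ZZ^\dagger$ and $(I-P_\star)Z=-(I-P_\star)D$ we get $P=P_\star P-(I-P_\star)DZ^\dagger$. By \eqref{eq:matrix} and Lemma~\ref{lm:norm}(b) applied to $P_\star$,
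\[
w_m\|P\|_{2,\infty}\le w_m\|P_\star\|_{2,\infty}+\mix{(I-P_\star)D}\|Z^\dagger\|_2\le\frac1{12}+\frac{1.1\,b}{0.99\,\sigma}\le\frac1{12}+\frac1{90}<0.1 .
\]
The transposed argument shows that $Q$ is flat.

\emph{2) The new error.} Expanding the right-hand side verifies the identity
\begin{equation}\label{eq:reflection}
PD+DQ=\tfrac32D+\tfrac12(I-2P)D(I-2Q)-2(I-P)D(I-Q).
\end{equation}
Its last term is quadratic in $D$. Indeed, $(I-P)D=(I-P)X_\star$ and $D(I-Q)=X_\star(I-Q)$, so
\[
(I-P)D(I-Q)=(I-P)X_\star X_\star^\dagger X_\star(I-Q)=(I-P)D\,X_\star^\dagger\,D(I-Q).
\]
Substitute these two formulas and $Z^\dagger=QZ^\dagger P$ into $X_\star-\Phi(Z,W)=D-\eta(PG+GQ)-\eta^2GZ^\dagger G$. This gives
\begin{equation}\label{eq:five}
\begin{aligned}
X_\star-\Phi(Z,W)={}&\bigl(1-\tfrac32\eta\bigr)D-\tfrac\eta2(I-2P)D(I-2Q)-\eta(PE+EQ)\\
&+2\eta\,\bigl((I-P)D\bigr)X_\star^\dagger\bigl(D(I-Q)\bigr)-\eta^2(GQ)Z^\dagger(PG).
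\end{aligned}
\end{equation}

\emph{3) Bound of the five terms.} By Lemma~\ref{lm:norm}(c), $\mix{PE}$ and $\mix{EQ}$ are at most $0.06\,b$. With part (b), $\mix{PG}$ and $\mix{GQ}$ are at most $1.06\,b$. The coefficient $1-\frac32\eta$ is nonnegative because $\eta\le\frac23$. Applying Lemma~\ref{lm:norm} to the terms of \eqref{eq:five} in order, and then using $b\le\sigma/100$ and $\eta\le\frac23$, we obtain
\begin{align*}
\mix{X_\star-\Phi(Z,W)}
&\le\bigl(1-\tfrac32\eta\bigr)b+\tfrac\eta2(1.2)^2b+0.12\,\eta b+2\eta\frac{(1.1\,b)^2}{\sigma}+\eta^2\frac{(1.06\,b)^2}{0.99\,\sigma}\\
&\le\bigl(1-(1.5-0.72-0.12-0.025-0.008)\eta\bigr)b\\
&\le(1-0.6\eta)\,b .\qedhere
\end{align*}
\end{proof}

\subsection*{C. Proof of Theorem~\ref{thm:initial} (guaranteed initialization)}

\begin{proof}
For $t\in[0,1]$, let $Z_t$ be the rank-$r$ truncated SVD of $W_t=X_\star+tE$. Lemma~\ref{lm:norm}(c) gives $\|E\|_2<\sigma/2$. By Weyl's inequality, $W_t$ has $r$ singular values strictly above $\sigma/2$, and all the others are strictly below. Hence $Z_t$ is unique and depends continuously on $t$. The function $f(t)=\mix{X_\star-Z_t}$ is therefore continuous, and $f(0)=0$.

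Let $P$ and $Q$ be the projectors of $Z_t$. The residual $G=W_t-Z_t$ consists of the discarded singular triplets, so $PG=0$, $GQ=0$ and $Z_t^\dagger G=0$. Thus $\Phi(Z_t,W_t)=Z_t$ for every step size. If $f(t)=b$ for some $t$, then Theorem~\ref{thm:local}, applied to $Z_t$ and $tE$ with $\eta=\frac12$, gives $b=f(t)\le0.7\,b$, which is impossible. So $f$ never takes the value $b$, and $f(1)<b$.
\end{proof}

\end{document}
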